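\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sW}{\mathscr{W}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{On the Curvature of the Auxiliary Function in Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auxiliary function $E_0(s,P)$ of a classical-quantum channel is known to be concave in $s$. We bound its curvature from below in terms of its slope, uniformly over the channel and the output dimension. For a distribution $P$ of full support on a finite alphabet and finite-dimensional outputs, we prove $-E_0''\geq c\,\omega_s(\delta)$ for all $s>-1$. Here $c>0$ depends only on $s$ and the alphabet size, and $\delta$ is a function of $P$ and the slope $E_0'$. It vanishes exactly at those slopes near which the curvature can be arbitrarily small. For uniform $P$, these slopes are given by the classification of sums of projections that equal a scalar; with three inputs they are $0$, $\log\frac32$, $\log2$ and $\log3$. The modulus $\omega_s(\delta)$ is $\delta^2$ for $-\frac12\leq s\leq1$, and $\delta^{1+s}\log^2(e/\delta)$ for $s>1$ and small $\delta$. Both orders are optimal for uniform $P$ on at least four inputs.
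\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\cX$ be an alphabet of $N\geq2$ letters, and let $P$ be a probability distribution on $\cX$ with full support. A \emph{classical-quantum channel} $W$ assigns a density operator $W_x$ to each $x\in\cX$. Logarithms are natural, and output spaces are finite-dimensional unless stated otherwise. For $s>-1$, the \emph{auxiliary function} of $W$ is \cite{BH98,Hol00}
\begin{equation}\label{eq:E0}
E_0(s,P)\triangleq-\log\Tr\left[\left(\sum_{x\in\cX}P(x)\,W_x^{\frac1{1+s}}\right)^{1+s}\right].
\end{equation}
For commuting outputs this is Gallager's function \cite{Gal68}. Its Legendre transform
\begin{equation}\label{eq:sp}
E_{\rm sp}(R,P)\triangleq\sup_{s\geq0}\left\{E_0(s,P)-sR\right\},
\end{equation}
maximized over the input distribution, is the optimal error exponent at rates between the critical rate and the capacity \cite{Dal13,Ren25,LY25}. We write primes for derivatives in $s$. The slope $E_0'$ is the rate at which $s$ is optimal in Eq.~\eqref{eq:sp}, and the \emph{curvature} $-E_0''$ is reciprocal to the second derivative of the exponent. At $s=0$ the slope is the Holevo information $\chi(P,W)$. The curvature there is the information variance, whose positivity is a standard hypothesis in second-order and moderate deviation analysis \cite{TT15,CH18}.

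For classical channels, Gallager proved that
\begin{equation}\label{eq:concave}
E_0''(s,P)\leq0
\end{equation}
for $s\geq0$, and he determined when equality holds \cite[Theorem 5.6.3]{Gal68}. Holevo asked for the quantum counterpart \cite{Hol00}. Fujii, Nakamoto and Yanagi obtained it for $0\leq s\leq1$ \cite{FNY06}, and Cheng and Hsieh for all $s\geq0$ by means of matrix geometric means \cite{CH16}. Mosonyi and Ogawa gave a proof that also covers the sandwiched and log-Euclidean auxiliary functions \cite[Appendix B]{MO17}. Cheng, Gao and Hsieh settled the range $-1<s<0$ \cite{CGH22}. These theorems determine the sign of the curvature. They leave open whether its size can be bounded below without knowing the channel. Compactness is of no help here, since the output dimension is unbounded.

In this paper, we strengthen Eq.~\eqref{eq:concave} to the differential inequality
\begin{equation}\label{eq:intro}
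E_0''(s,P)\leq-c(s,N)\,\omega_s\Big(\delta\big(E_0'(s,P)\big)\Big),\qquad s>-1,
\end{equation}
where $c$ and $\omega_s$ are explicit and the function $\delta\geq0$ depends only on $P$. For uniform $P$, the number $\delta(R)$ is the relative distance from $Ne^{-R}$ to the set of those $\alpha$ for which $\alpha I$ is a sum of $N$ orthogonal projections. This set was determined by Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS02,KRS03}. For example, every channel with three equiprobable inputs satisfies
\begin{equation}\label{eq:three}
-E_0''(0,P)\geq\frac14\min_{\lambda\in\{\frac13,\frac12,\frac23,1\}}\left(\lambda\,e^{\chi(P,W)}-1\right)^2 .
\end{equation}
At a zero of $\delta$, Eq.~\eqref{eq:intro} reduces to concavity. We show that this is unavoidable for every $P$: the zeros are exactly the limiting slopes of channels whose curvature tends to zero. For uniform $P$ and $N\geq5$ the zeros include an interval, but only finitely many remain once the output dimension is bounded. We also show that $\omega_s$ has the optimal order for every $s\geq-\frac12$ when $P$ is uniform and $N\geq4$. This order changes at $s=1$.

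The proof borrows three ideas. We compare the curvature with a variance under a tilted form of the Nussbaum--Szko{\l}a distribution \cite{NS09}. We then pass from operators to projections by integrating over spectral cuts, a device of Connes \cite{Con76} that is also used for nonlocal games \cite{Vid22}. Finally, we round the projections with the first-variation argument from the theory of frame potentials \cite{BF03,CF09,MRS10}. Approximate versions of the relation $\sum_x\Pi_x=\alpha I$ were studied in self-testing by Man\v{c}inska, Prakash and Schafhauser \cite{MPS21}, with non-explicit bounds. We are not aware of an earlier link between this relation and the curvature of $E_0$.

Section~\ref{sec:tools} introduces the function $\delta$ and collects the lemmas we need. Section~\ref{sec:main} proves the curvature bound, its sharpness and some consequences. Section~\ref{sec:conclusion} concludes.

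\section{Technical Tools}\label{sec:tools}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert--Schmidt norm. Projections are orthogonal and may be zero. A family $(\Pi_x)_{x\in\cX}$ of projections on $\mathbb{C}^n$, $n\geq1$, is \emph{tight} if
\begin{equation}
\sum_xP(x)\,\Pi_x=\lambda I
\end{equation}
for some scalar $\lambda$. Its \emph{profile} is the vector $r=(\rk\Pi_x/n)_{x\in\cX}$. Taking traces shows that $\lambda$ equals $\lambda(r)\triangleq\sum_xP(x)r_x$. For $d\in\mathbb{N}\cup\{\infty\}$, let $\cT_d$ be the set of profiles of tight families in finite dimensions $n\leq d$, and let $\Sigma_d\triangleq\lambda(\cT_d)$. Both sets are finite if $d<\infty$. The set $\Sigma_1$ consists of the probabilities of the subsets of $\cX$.

For $\beta>0$ and $R\in\mathbb{R}$, define
\begin{align}
\Delta_d(\beta)&\triangleq\inf_\nu\left\{\int|\lambda(r)-\beta|\,d\nu(r)+\max_x\bar r_x-\lambda(\bar r)\right\},\label{eq:Delta}\\
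\delta_d(R)&\triangleq e^R\,\Delta_d(e^{-R}).\label{eq:delta}
\end{align}
The infimum runs over finitely supported probability measures $\nu$ on $\cT_d$, and $\bar r\triangleq\int r\,d\nu$. The term $\max_x\bar r_x-\lambda(\bar r)\geq0$ will account for the fact that all channel outputs have the same trace. The function $\delta$ of Section~\ref{sec:introduction} is $\delta_\infty$.

\begin{prop}[Properties of $\Delta_d$]\label{prop:properties}
Let $p\triangleq\min_xP(x)$ and $d\in\mathbb{N}\cup\{\infty\}$.
\begin{itemize}
\item[\textnormal{(a)}] $\dist(\beta,\Sigma_d)\leq\Delta_d(\beta)\leq\min\{\beta,|1-\beta|\}$. In particular, $0\leq\delta_d\leq1$.
\item[\textnormal{(b)}] If $P$ is uniform, then $\Delta_d(\beta)=\dist(\beta,\Sigma_d)$, and the infimum in Eq.~\eqref{eq:Delta} is attained when $\beta\in\Sigma_d$.
\item[\textnormal{(c)}] $\Delta_d$ is $1$-Lipschitz, so $\delta_d$ is continuous.
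\item[\textnormal{(d)}] $\Sigma_d\subseteq\{0,1\}\cup[p,1-p]$.
\end{itemize}
\end{prop}
\begin{proof}
The lower bound in (a) and item (c) follow directly from Eq.~\eqref{eq:Delta}. The upper bound in (a) comes from the families $\Pi_x\equiv0$ and $\Pi_x\equiv I$. For (b), let $\nu$ be the average of the point masses at the $N$ cyclic shifts of a profile $r$. Then $\bar r$ is constant, and the objective equals $|\lambda(r)-\beta|$. For (d), if $\lambda\neq0$ then some $\Pi_x\neq0$, and $\lambda I\succeq P(x)\Pi_x$ gives $\lambda\geq p$. The same argument applies to the tight family $(I-\Pi_x)_x$.
\end{proof}

The following classification makes $\delta_\infty$ explicit for uniform $P$. The proof of the curvature bound does not use it.

\begin{lemm}[Kruglyak, Rabanovich \& Samo\u{\i}lenko {\cite{KRS02,KRS03}}]\label{lemm:KRS}
Let $P$ be uniform. The set $\{N\lambda:\lambda\in\Sigma_\infty\}$ is $\{0,1,2\}$ for $N=2$ and $\{0,1,\frac32,2,3\}$ for $N=3$. For $N\geq4$, it is
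\begin{equation}
\{\alpha_n,\,N-\alpha_n:n\geq0\}\cup\big([\alpha_\infty,N-\alpha_\infty]\cap\mathbb{Q}\big),
\end{equation}
where the sequence $\alpha_0=0$, $\alpha_{n+1}=N/(N-\alpha_n)$ increases strictly to $\alpha_\infty=\frac12\big(N-\sqrt{N^2-4N}\big)$.
\end{lemm}

We call a family of matrices \emph{$d$-block diagonal} if the underlying space is an orthogonal sum of subspaces of dimension at most $d$, each invariant under the whole family.

\begin{lemm}[Rounding to Tight Families]\label{lemm:round}
Let $(\Pi_x)_{x\in\cX}$ be a $d$-block diagonal family of projections on $\mathbb{C}^n$, and let $\beta>0$. There is a finitely supported measure $\nu$ on $\cT_d$ of total mass $n$ such that $\int r_x\,d\nu=\rk\Pi_x$ for all $x$, and
\begin{equation}
\int|\lambda(r)-\beta|\,d\nu(r)\leq\Big\|\sum_xP(x)\Pi_x-\beta I\Big\|_1 .
\end{equation}
\end{lemm}
\begin{proof}
All quantities add over blocks, so we may assume $n\leq d$. For $\epsilon>0$, put $g(u)=\sqrt{(u-\beta)^2+\epsilon^2}$. The families of projections with the same ranks as $(\Pi_x)_x$ form a compact set. Choose $(\widetilde\Pi_x)_x$ in this set to minimize $\Tr g(S)$, where $S=\sum_xP(x)\widetilde\Pi_x$. Conjugating one projection by $e^{i\theta Z}$ and differentiating at $\theta=0$ gives
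\begin{equation}
\Tr\Big[Z\,[\widetilde\Pi_x,g'(S)]\Big]=0\quad\text{for all Hermitian }Z.
\end{equation}
Hence each $\widetilde\Pi_x$ commutes with $g'(S)$. Since $g'$ is injective, it commutes with $S$. The restriction of the family to any eigenspace of $S$ is therefore tight.

Define $\nu$ by placing, for each eigenspace, a mass equal to its dimension at the corresponding profile. This measure has the required mass and first moments, and
\begin{equation}
\int|\lambda(r)-\beta|\,d\nu\leq\Tr g(S)\leq\Big\|\sum_xP(x)\Pi_x-\beta I\Big\|_1+n\epsilon .
\end{equation}
For fixed $n$, only finitely many measures arise in this way. One of them thus works for arbitrarily small $\epsilon$.
\end{proof}

Next we express the derivatives of $E_0$ through a classical random variable. Fix a channel $W$ and $s>-1$, and restrict the output space to the support of $\sum_xW_x$. Set
\begin{equation}
t\triangleq1+s,\qquad\kappa\triangleq\max\{t,1/t\},
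\end{equation}
\begin{equation}
A_x\triangleq W_x^{1/t},\qquad M\triangleq\sum_xP(x)A_x\succ0,\qquad F\triangleq\Tr M^t .
\end{equation}
Let $(f_j)_j$ be an orthonormal eigenbasis of $M$, with eigenvalues $m_j$. Let $k=(x,i)$ index the nonzero eigenvalues $a_k$ of the matrices $A_x$, with eigenvectors $\psi_k$ that are orthonormal for each $x$. The matrix $U_{jk}\triangleq\sqrt{P(x)}\,\langle f_j|\psi_k\rangle$ satisfies
\begin{equation}\label{eq:U}
\sum_k|U_{jk}|^2\leq1,\qquad\sum_kU_{jk}\,a_k\,\overline{U_{lk}}=m_j\,\mathbf{1}\{j=l\}.
\end{equation}
The second relation says that the matrix $\big(U_{jk}\sqrt{a_k/m_j}\big)_{jk}$ has orthonormal rows. It also shows that
\begin{equation}
\mu(j,k)\triangleq\frac1F\,|U_{jk}|^2\,a_k\,m_j^s
\end{equation}
is a probability distribution. We write $\E$ for its expectation, and put
\begin{equation}\label{eq:xi}
\imath_{jk}\triangleq\log\frac{a_k}{m_j},\qquad R\triangleq\E\,\imath,\qquad\xi\triangleq\imath-R,\qquad V\triangleq\E\,\xi^2 .
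\end{equation}

\begin{lemm}[Slope and Curvature]\label{lemm:derivative}
We have $E_0'(s,P)=R$, and $-E_0''(s,P)$ lies between $V/t$ and $V$. In particular,
\begin{equation}
V/\kappa\leq-E_0''(s,P)\leq\kappa V.
\end{equation}
\end{lemm}
\begin{proof}
The matrix $M$ is positive definite and smooth in $s$, so $F$ is smooth. For $n=1,2$, let $B_n=\sum_xP(x)A_x\log^nA_x$, with $0\log^n0=0$. Then $M'=-B_1/t$ and $B_1'=-(B_1+B_2)/t$. It follows that
\begin{equation}\label{eq:F1}
F'=\Tr[M^t\log M]-\Tr[M^sB_1]=-FR,
\end{equation}
which is the first claim.

For a Hermitian matrix $X$ written in the basis $(f_j)_j$, define
\begin{equation}
\Phi(X)\triangleq\sum_{j,l}\phi_{jl}|X_{jl}|^2,\qquad\phi_{jl}\triangleq\frac{m_j^s-m_l^s}{m_j-m_l},
\end{equation}
where $\phi_{jl}=sm_j^{s-1}$ if $m_j=m_l$. For every real diagonal $D$,
\begin{equation}\label{eq:shift}
\Phi(X-MD)=\Phi(X)-2s\Tr[M^sDX]+s\Tr[M^tD^2].
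\end{equation}
Differentiating Eq.~\eqref{eq:F1} with the divided-difference formula for the derivative of a matrix function \cite[Theorem V.3.3]{Bha97} gives
\begin{equation}
F''=\Tr[M^t\log^2M]-2\Tr[M^s(\log M)B_1]+\frac1t\Tr[M^sB_2]+\frac1t\Phi(B_1).
\end{equation}
On the other hand, expanding $\imath^2$ gives
\begin{equation}
F\,\E\,\imath^2=\Tr[M^t\log^2M]-2\Tr[M^s(\log M)B_1]+\Tr[M^sB_2].
\end{equation}
Let $H\triangleq B_1-M\log M-RM$. Using Eq.~\eqref{eq:shift}, first with $D=\log M$ and then with $D=RI$, we obtain
\begin{equation}
tF''=F\,\E\,\imath^2+\Phi(B_1-M\log M)=F\,\E\,\imath^2+\Phi(H)+sFR^2 .
\end{equation}
Since $-E_0''=F''/F-R^2$, this reads
\begin{equation}\label{eq:second}
-t\,E_0''(s,P)=V+\Phi(H)/F .
\end{equation}

It remains to show that $\Phi(H)/F$ lies between $0$ and $sV$. By Eq.~\eqref{eq:U}, $H_{jl}=\sum_kU_{jk}a_k\xi_{jk}\overline{U_{lk}}$. Bessel's inequality for the orthonormal rows above yields
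\begin{equation}
\sum_l\frac{|H_{jl}|^2}{m_l}\leq\sum_k|U_{jk}|^2a_k\,\xi_{jk}^2 .
\end{equation}
We multiply by $m_j^s$, sum over $j$, and use $|H_{jl}|=|H_{lj}|$ to get
\begin{equation}\label{eq:bessel}
\sum_{j,l}\frac12\left(\frac{m_j^s}{m_l}+\frac{m_l^s}{m_j}\right)|H_{jl}|^2\leq FV.
\end{equation}
Each $\phi_{jl}$ has the sign of $s$. We claim that $|\phi_{jl}|$ is at most $|s|$ times the corresponding coefficient in Eq.~\eqref{eq:bessel}. This is an equality if $m_j=m_l$. Otherwise, by homogeneity and symmetry, take $m_j=e^u$ and $m_l=e^{-u}$ with $u>0$. The claim becomes
\begin{equation}
\frac{\sinh(|s|u)}{\sinh u}\leq|s|\cosh(tu).
\end{equation}
For $|s|\leq1$, the left side is at most $|s|$ by convexity of $\sinh$ on $[0,\infty)$. For $s>1$, use $\sinh(su)\leq su\cosh(su)$ and $\sinh u\geq u$. This proves the claim and the lemma.
\end{proof}

\begin{lemm}[Tail Bound]\label{lemm:tail}
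Let $T\triangleq\E\big[e^{s\xi}\,\mathbf{1}\{s\xi>2\}\big]$. For every $\Lambda>1$,
\begin{equation}
T\leq V\,\frac{\Lambda^{\kappa-1}}{\log^2\Lambda}+\frac{N^\kappa}{\Lambda}.
\end{equation}
\end{lemm}
\begin{proof}
Eq.~\eqref{eq:U} gives $\E\,e^{-\imath}\leq1$. The columns of a matrix with orthonormal rows have norm at most one, so
\begin{equation}
F\,\E\,e^{t\imath}=\sum_ka_k^t\sum_j|U_{jk}|^2\frac{a_k}{m_j}\leq\sum_ka_k^t=N.
\end{equation}
For $t\leq1$, the map $X\mapsto\Tr X^t$ is concave on positive semi-definite matrices, and hence $F\geq1$. For $t\geq1$ it is superadditive \cite{McC67}, and hence $F\geq\sum_xP(x)^t\geq N^{1-t}$. Thus $\E\,e^{t\imath}\leq N^{\max\{1,t\}}$. Jensen's inequality now gives $0\leq R\leq\kappa\log N$, and therefore
\begin{equation}\label{eq:moments}
\E\,e^{t\xi}\leq N^\kappa,\qquad\E\,e^{-\xi}\leq N^\kappa .
\end{equation}

If $s=0$, then $T=0$. Otherwise put $Y=s\xi$ and $y_0=(\kappa-1)\log\Lambda$. The function $e^y/y^2$ increases on $[2,\infty)$, and $|s|\leq\kappa-1$. So on the event $2<Y\leq y_0$,
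\begin{equation}
e^Y\leq Y^2\,\frac{e^{y_0}}{y_0^2}\leq\xi^2\,\frac{\Lambda^{\kappa-1}}{\log^2\Lambda}.
\end{equation}
On the event $Y>y_0$, we have $e^Y\leq\Lambda^{-1}e^{\kappa Y/(\kappa-1)}$. The last exponent equals $t\xi$ if $s>0$ and $-\xi$ if $s<0$. Taking expectations and applying Eq.~\eqref{eq:moments} finishes the proof.
\end{proof}

\section{Main Result}\label{sec:main}

Let $\sW_d$ be the set of channels on $\cX$ whose outputs are finite-dimensional and $d$-block diagonal. Thus $\sW_1$ consists of the classical channels, $\sW_d$ contains every channel of output dimension at most $d$, and $\sW_\infty$ consists of all finite-dimensional channels. With $\kappa=\max\{1+s,\frac1{1+s}\}$ as before, define
\begin{equation}
c(s,N)\triangleq N^{-\kappa(\kappa-1)}(48\kappa)^{-\kappa-2},\qquad
\omega_s(\delta)\triangleq\min\left\{\delta^2,\ \delta^\kappa\log^2\frac e\delta\right\}
\end{equation}
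for $0<\delta\leq1$, and $\omega_s(0)\triangleq0$. For $-\frac12\leq s\leq1$, we have $\kappa\leq2$ and hence $\omega_s(\delta)=\delta^2$.

\begin{theo}\label{theo:main}
Let $P$ have full support on $N\geq2$ letters, let $d\in\mathbb{N}\cup\{\infty\}$, and let $W\in\sW_d$. Then for every $s>-1$,
\begin{equation}\label{eq:main}
-E_0''(s,P)\geq c(s,N)\;\omega_s\Big(\delta_d\big(E_0'(s,P)\big)\Big).
\end{equation}
At $s=0$, moreover,
\begin{equation}\label{eq:main0}
-E_0''(0,P)\geq\frac14\,\delta_d\big(\chi(P,W)\big)^2 .
\end{equation}
\end{theo}

\begin{proof}
We use the notation of Section~\ref{sec:tools}. The restriction to the support of $\sum_xW_x$ keeps the channel in $\sW_d$. By Lemma~\ref{lemm:derivative}, the slope is $R$. Write $\beta=e^{-R}$ and $\delta=\delta_d(R)$. The main step is the following lemma, which extracts tight families from a channel of small variance.

\begin{lemm}\label{lemm:key}
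With $T$ as in Lemma~\ref{lemm:tail},
\begin{equation}\label{eq:key}
\delta\leq24\kappa\sqrt V+\tfrac32\kappa\,T.
\end{equation}
If $s=0$, then $\delta\leq2\sqrt V$.
\end{lemm}
\begin{proof}
Put
\begin{equation}
y_j\triangleq m_j^t,\qquad z_k\triangleq(\beta a_k)^t,\qquad C_{jk}\triangleq e^{\xi_{jk}/2}\,U_{jk}.
\end{equation}
Then $z_k/y_j=e^{t\xi_{jk}}$, and Eq.~\eqref{eq:U} gives $CC^\dagger=\beta I$. By the definition of $\mu$,
\begin{equation}\label{eq:weights}
|C_{jk}|^2y_j=\beta F\mu(j,k),\qquad|U_{jk}|^2z_k=\beta F\mu(j,k)\,e^{s\xi_{jk}}.
\end{equation}

\emph{Step 1: cutting the spectra.} Let $q=e^{-2t/|s|}$, with $q=0$ if $s=0$, and let $\cI(y)$ denote the interval $(qy,y)$. For $v>0$, define
\begin{equation}
J\triangleq\{j:v\in\cI(y_j)\},\qquad K\triangleq\{k:v\in\cI(z_k)\}.
\end{equation}
Let $Q$ project onto the span of $\{f_j:j\in J\}$. For each $x$, let $Q_x$ project onto the span of $\{\psi_{(x,i)}:(x,i)\in K\}$. These are spectral projections of $M$ and $A_x$, so they respect the blocks of $W$. Hence the support projections $\Pi_x$ of the matrices $QQ_xQ$ form a $d$-block diagonal family on the range of $Q$. Set $\eta_x\triangleq\rk Q_x-\rk\Pi_x\geq0$.

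We denote submatrices by subscripts. Since $0\preceq QQ_xQ\preceq\Pi_x$,
\begin{align}
\sum_xP(x)\|\Pi_x-QQ_xQ\|_1&=\sum_xP(x)\big(\Tr[(I-Q)Q_x]-\eta_x\big)\notag\\
&=\|U_{J^cK}\|_2^2-\sum_xP(x)\eta_x .\label{eq:support}
\end{align}
On the range of $Q$, in the basis $(f_j)_{j\in J}$, we have
\begin{equation}\label{eq:compress}
\sum_xP(x)\,QQ_xQ-\beta Q=U_{JK}U_{JK}^\dagger-C_{JK}C_{JK}^\dagger-C_{JK^c}C_{JK^c}^\dagger .
\end{equation}
For any matrices $X,Y$ of the same size, $XX^\dagger-YY^\dagger$ is the Hermitian part of $(X-Y)(X+Y)^\dagger$. Its trace norm is therefore at most $\|X-Y\|_2\|X+Y\|_2$.

Apply Lemma~\ref{lemm:round} to $(\Pi_x)_x$ on the range of $Q$. It gives a measure $\nu_v$ on $\cT_d$ of mass $|J|$, with $\int r_x\,d\nu_v=\rk Q_x-\eta_x$. By Eqs.~\eqref{eq:support} and \eqref{eq:compress} and the triangle inequality,
\begin{multline}\label{eq:level}
\int|\lambda(r)-\beta|\,d\nu_v+\sum_xP(x)\eta_x\\
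\leq\|(U-C)_{JK}\|_2\,\|(U+C)_{JK}\|_2+\|C_{JK^c}\|_2^2+\|U_{J^cK}\|_2^2 .
\end{multline}
If $J$ is empty, these statements hold with $\nu_v=0$. We choose $\nu_v$ to depend only on $(J,K)$, so that it is piecewise constant in $v$ and takes finitely many values.

\emph{Step 2: averaging over the cut.} Let $G(v)$ be the right side of Eq.~\eqref{eq:level}. We have
\begin{equation}
L\triangleq\int_0^\infty|J|\,dv=(1-q)F,\qquad\int_0^\infty\rk Q_x\,dv=(1-q)\beta^t,
\end{equation}
where the second identity uses $\Tr A_x^t=\Tr W_x=1$. So $\nu=L^{-1}\int\nu_v\,dv$ is a finitely supported probability measure on $\cT_d$, with
\begin{equation}
L\,\bar r_x=(1-q)\beta^t-\int\eta_x\,dv .
\end{equation}
Since $\eta_x\geq0$, this implies $L\big(\max_x\bar r_x-\lambda(\bar r)\big)\leq\int\sum_xP(x)\eta_x\,dv$. Using $\nu$ in Eq.~\eqref{eq:Delta} and integrating Eq.~\eqref{eq:level}, we find
\begin{equation}\label{eq:averaged}
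(1-q)\,\beta F\,\delta=L\,\Delta_d(\beta)\leq\int_0^\infty G(v)\,dv .
\end{equation}

\emph{Step 3: estimating the integral.} In the variable $\log v$, the intervals $\cI(y)$ and $\cI(z)$ are translates of each other by $|\log(y/z)|$. Since $v\leq y$ on $\cI(y)$, the Lebesgue measure of their difference obeys
\begin{equation}
|\cI(y)\setminus\cI(z)|\leq y\min\{1,|\log(y/z)|\}.
\end{equation}
Together with Eq.~\eqref{eq:weights} and $\E|\xi|\leq\sqrt V$, this gives
\begin{align}
\int\|C_{JK^c}\|_2^2\,dv&\leq\beta F\,t\,\E|\xi|\leq\beta F\,t\sqrt V,\label{eq:leak1}\\
\int\|U_{J^cK}\|_2^2\,dv&\leq\beta F\,\E\big[e^{s\xi}\min\{1,t|\xi|\}\big]\leq\beta F\big(e^2t\sqrt V+T\big).\label{eq:leak2}
\end{align}
The intersection $\cI(y_j)\cap\cI(z_k)$ has length at most $\min\{y_j,z_k\}$. By the choice of $q$, it is empty unless $|s\xi_{jk}|<2$. Eq.~\eqref{eq:weights} also shows that
\begin{equation}\label{eq:overlap}
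|U_{jk}\pm C_{jk}|^2\min\{y_j,z_k\}=\beta F\mu(j,k)\big(1\pm e^{-|\xi_{jk}|/2}\big)^2e^{s\min\{\xi_{jk},0\}}.
\end{equation}
The last factor is at most $e^2$ whenever the intersection is nonempty. Consequently,
\begin{equation}\label{eq:inner}
\int\|(U-C)_{JK}\|_2^2\,dv\leq\tfrac14e^2\beta FV,\qquad\int\|(U+C)_{JK}\|_2^2\,dv\leq4e^2\beta F.
\end{equation}
We apply the Cauchy--Schwarz inequality to the first term of $G$, and insert Eqs.~\eqref{eq:leak1}, \eqref{eq:leak2} and \eqref{eq:inner} in Eq.~\eqref{eq:averaged}. The result is
\begin{equation}
(1-q)\,\delta\leq\big(e^2+(1+e^2)t\big)\sqrt V+T\leq16\max\{1,t\}\sqrt V+T .
\end{equation}
From $e^{-u}\leq1/(1+u)$ we get $1-q\geq2t/(2t+|s|)\geq\frac23\min\{1,t\}$. Since $\max\{1,t\}/\min\{1,t\}=\kappa$, Eq.~\eqref{eq:key} follows.

Finally, let $s=0$. The last factor in Eq.~\eqref{eq:overlap} is then $1$, so Eq.~\eqref{eq:inner} holds without the factors $e^2$. The intervals $\cI(y)=(0,y)$ are nested. Hence only entries with $\xi<0$ contribute to Eq.~\eqref{eq:leak1}, and only entries with $\xi>0$ contribute to Eq.~\eqref{eq:leak2}. Eq.~\eqref{eq:averaged} now gives $\delta\leq\sqrt V+\E|\xi|\leq2\sqrt V$.
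\end{proof}

We return to Theorem~\ref{theo:main}. At $s=0$, we have $R=\sum_xP(x)\Tr[W_x(\log W_x-\log M)]=\chi(P,W)$, and Lemma~\ref{lemm:derivative} gives $-E_0''=V$. So Eq.~\eqref{eq:main0} is the second claim of Lemma~\ref{lemm:key}.

For Eq.~\eqref{eq:main}, the case $\delta=0$ is covered by Lemma~\ref{lemm:derivative}. If $\delta>0$, take $\Lambda=6\kappa N^\kappa/\delta\geq e/\delta$ in Lemma~\ref{lemm:tail}. Eq.~\eqref{eq:key} becomes
\begin{equation}
\frac34\,\delta\leq24\kappa\sqrt V+\frac32\kappa\,V\frac{\Lambda^{\kappa-1}}{\log^2\Lambda}.
\end{equation}
Either the first term on the right is at least $\delta/2$, or the second is at least $\delta/4$. Therefore
\begin{equation}
V\geq\min\left\{\left(\frac{\delta}{48\kappa}\right)^2,\ N^{-\kappa(\kappa-1)}\left(\frac{\delta}{6\kappa}\right)^\kappa\log^2\frac e\delta\right\}\geq\kappa\,c(s,N)\,\omega_s(\delta).
\end{equation}
Since $-E_0''\geq V/\kappa$ by Lemma~\ref{lemm:derivative}, the theorem is proved.
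\end{proof}

Eq.~\eqref{eq:three} follows from Eq.~\eqref{eq:main0}, Proposition~\ref{prop:properties}(b) and Lemma~\ref{lemm:KRS}. The point $\lambda=0$ can be omitted there because $\chi(P,W)\leq\log3$.

We next show that the zero set of $\delta_d$ is exact, and we examine the order of $\omega_s$.

\begin{theo}\label{theo:sharp}
Let $P$ have full support on $N\geq2$ letters, let $d\in\mathbb{N}\cup\{\infty\}$, and fix $s>-1$.
\begin{itemize}
\item[\textnormal{(a)}] Let $R\in\mathbb{R}$. There is a sequence of channels in $\sW_d$ with $E_0'(s,P)\to R$ and $E_0''(s,P)\to0$ if and only if $\delta_d(R)=0$.
\item[\textnormal{(b)}] Suppose that either
\begin{itemize}
\item[\textnormal{(i)}] $-\frac12\leq s\leq1$, $P$ is uniform, $N\geq4$ and $d=\infty$; or
\item[\textnormal{(ii)}] $s>1$ and $d\geq2$.
\end{itemize}
Then there is a sequence of channels in $\sW_d$ along which $\delta=\delta_d(E_0'(s,P))$ is positive, tends to zero, and satisfies
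\begin{equation}
-E_0''(s,P)=(1+o(1))\,\omega_s(\delta).
\end{equation}
\end{itemize}
\end{theo}
\begin{proof}
(a) The ``only if'' part follows from Theorem~\ref{theo:main} and the continuity of $\delta_d$. Conversely, let $\beta=e^{-R}$, and take a sequence of measures $\nu$ along which the objective in Eq.~\eqref{eq:Delta} tends to zero. Then $\lambda(r)\to\beta$ in $\nu$-mean. Also $\sum_xP(x)(\max_{x'}\bar r_{x'}-\bar r_x)\to0$, so $\bar r_x\to\beta$ for every $x$.

Suppose the $b$-th atom of $\nu$ has mass $w_b$ and is the profile of a tight family $(\Pi_x^{(b)})_x$ in dimension $n_b\leq d$, with scalar $\lambda_b$. Once all $\bar r_x$ are positive,
\begin{equation}
W_x\triangleq\frac1{\bar r_x}\bigoplus_b\frac{w_b}{n_b}\,\Pi_x^{(b)}
\end{equation}
defines a channel in $\sW_d$. Blocks with $\lambda_b=0$ vanish and are discarded. We choose all eigenvectors inside the remaining blocks. On block $b$, the nonzero eigenvalues of $A_x$ and the eigenvalues of $M$ are, respectively,
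\begin{equation}
(1+o(1))\left(\frac{w_b}{n_b\beta}\right)^{1/t}\quad\text{and}\quad(1+o(1))\,\lambda_b\left(\frac{w_b}{n_b\beta}\right)^{1/t},
\end{equation}
uniformly in $b$. So $\imath=-\log\lambda_b+o(1)$ on this block, and its $\mu$-mass is proportional to $(1+o(1))w_b\lambda_b^t$. Since $p\leq\lambda_b\leq1$ by Proposition~\ref{prop:properties}(d), the variable $\imath$ is uniformly bounded and tends to $-\log\beta$ in $\mu$-probability. Lemma~\ref{lemm:derivative} gives $E_0'\to R$ and $E_0''\to0$.

If some $\nu$ makes the objective zero, there are no error terms. The resulting channel then has $E_0(u,P)=uR$ for all $u>-1$.

(b) In case (i), let $\lambda_-=\alpha_n/N$ and $\lambda_+=\alpha_{n+1}/N$ with $n\geq1$. By Lemma~\ref{lemm:KRS}, these are adjacent points of $\Sigma_\infty$, and $h\triangleq\frac12\log(\lambda_+/\lambda_-)\to0$ as $n\to\infty$. By Proposition~\ref{prop:properties}(b) and the previous paragraph, there are channels $W^\pm$ with $e^{-E_0(u,P)}=\lambda_\pm^u$. The channel $\theta W_x^-\oplus(1-\theta)W_x^+$ has
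\begin{equation}
e^{-E_0(u,P)}=\theta\lambda_-^u+(1-\theta)\lambda_+^u .
\end{equation}
Choose $\theta\in(0,1)$ so that the two terms agree at $u=s$. Then $e^{-E_0'(s,P)}=\sqrt{\lambda_-\lambda_+}$ and $-E_0''(s,P)=h^2$. Proposition~\ref{prop:properties}(b) gives $\delta=1-e^{-h}=(1+o(1))h$, as required.

In case (ii), send one letter to a pure qubit state and all other letters to a second pure qubit state. As the states approach each other, the smaller eigenvalue $\epsilon>0$ of $\sum_xP(x)W_x$ tends to zero. The outputs are projections, so $F=(1-\epsilon)^t+\epsilon^t$. With $w=\epsilon^t/F$,
\begin{align}
E_0'(s,P)&=-(1-w)\log(1-\epsilon)-w\log\epsilon=(1+o(1))\,\epsilon,\\
-E_0''(s,P)&=w(1-w)\log^2\frac{1-\epsilon}{\epsilon}=(1+o(1))\,\epsilon^{1+s}\log^2\frac1\epsilon .
\end{align}
By Proposition~\ref{prop:properties}(a) and (d), $\Delta_d(\beta)=1-\beta$ for $1-p/2\leq\beta\leq1$. Hence $\delta=e^{E_0'(s,P)}-1=(1+o(1))\epsilon$. For $s>1$ and small $\delta$ we have $\omega_s(\delta)=\delta^{1+s}\log^2(e/\delta)$, which proves the claim.
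\end{proof}

Part (b) also shows that the constant $\frac14$ in Eq.~\eqref{eq:main0} cannot be replaced by any number larger than $1$. Part (a) separates quantum from classical channels. With three equiprobable inputs, $\delta_\infty(\log2)=0$, whereas $\delta_1(\log2)=\frac13$. So a classical channel with mutual information $\log2$ has information variance at least $\frac1{36}$, while a quantum channel with this Holevo information can have variance zero.

We close with two consequences for coding exponents and an extension to infinite dimensions.

\begin{coro}\label{coro}
Let $P$ have full support on $N\geq2$ letters.
\begin{itemize}
\item[\textnormal{(a)}] Let $W\in\sW_d$, $\chi=\chi(P,W)$ and $c_1=96^{-4}N^{-2}$. For $0\leq s\leq1$,
\begin{equation}
E_0(s,P)\leq s\chi-\tfrac18c_1\,\delta_d(\chi)^2s^2 .
\end{equation}
\item[\textnormal{(b)}] Let $W\in\sW_d$, $s>0$ and $R=E_0'(s,P)$. If $\delta_d(R)>0$, then $E_{\rm sp}(\cdot,P)$ is smooth near $R$, and
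\begin{equation}
0<\frac{\partial^2E_{\rm sp}(R,P)}{\partial R^2}\leq\frac1{c(s,N)\,\omega_s(\delta_d(R))}.
\end{equation}
\item[\textnormal{(c)}] Let $W$ have outputs on a separable Hilbert space. Then $E_0(\cdot,P)$ is finite and concave on $(-1,\infty)$. If it is differentiable at $s_1$ and $s_2$, with $s_1<s_2$, then
\begin{equation}\label{eq:integrated}
E_0'(s_1,P)-E_0'(s_2,P)\geq\int_{s_1}^{s_2}c(s,N)\,\omega_s\Big(\delta_\infty\big(E_0'(s,P)\big)\Big)\,ds .
\end{equation}
\end{itemize}
\end{coro}
\begin{proof}
(a) Put $\delta_*=\delta_d(\chi)$ and $y(u)=\chi-E_0'(u,P)$. The function $y$ is nondecreasing, and $y(0)=0$. For $y\geq0$, Proposition~\ref{prop:properties}(c) gives
\begin{equation}
\delta_d(\chi-y)\geq e^{-y}\delta_*-(1-e^{-y})\geq\delta_*-2y .
\end{equation}
Fix $u\in[0,1]$, and note that $c(\cdot,N)\geq c_1$ on $[0,1]$. If $y(u)\leq\delta_*/4$, then Theorem~\ref{theo:main} gives $y'\geq c_1\delta_*^2/4$ on $[0,u]$, so $y(u)\geq c_1\delta_*^2u/4$. If $y(u)>\delta_*/4$, the last inequality holds trivially. Integrating it over $[0,s]$ proves the claim.

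(b) Theorem~\ref{theo:main} gives $E_0''(s,P)<0$, so $E_0'$ has a smooth local inverse. By concavity, this inverse is a maximizer in Eq.~\eqref{eq:sp} for all rates near $R$. Differentiating twice gives $\partial^2E_{\rm sp}/\partial R^2=-1/E_0''(s,P)$, and Eq.~\eqref{eq:main} applies.

(c) Let $W_{x,n}$ be the sum of the first $n$ terms in a spectral decomposition of $W_x$, with eigenvalues in decreasing order. The operators $M_n=\sum_xP(x)W_{x,n}^{1/t}$ increase to $M$ and converge in operator norm. Their ordered eigenvalues therefore increase to those of $M$, and $\Tr M_n^t\to\Tr M^t$. The limit is finite, because the Schatten class of order $t$ is a vector space.

Replacing each $W_{x,n}$ by $W_{x,n}/\Tr W_{x,n}$ multiplies $\Tr M_n^t$ by a factor between $1$ and $1/\min_x\Tr W_{x,n}$, which tends to $1$. So $E_0$ is a pointwise limit of auxiliary functions of channels in $\sW_\infty$. By Theorem~\ref{theo:main}, these are concave and satisfy Eq.~\eqref{eq:integrated}. Hence $E_0$ is concave, and their derivatives converge to $E_0'$ wherever it exists, which excludes only countably many points. Fatou's lemma and the continuity of $\omega_s\circ\delta_\infty$ give Eq.~\eqref{eq:integrated} for $W$.
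\end{proof}

\section{Conclusion}\label{sec:conclusion}

We strengthened the concavity theorem of Ref.~\cite{CH16}, and its extension to $s>-1$ in Ref.~\cite{CGH22}, to a lower bound on the curvature of the function in Eq.~\eqref{eq:E0}. For finite-dimensional outputs, the bound depends on the channel only through the slope, and an integrated form holds on separable spaces. The slopes near which no positive bound exists are exactly the zeros of $\delta_d$, and for uniform inputs and $d=\infty$ they are explicit.

Some questions remain open. We did not optimize the constant $c(s,N)$, and we do not know whether $\omega_s$ has the optimal order for $-1<s<-\frac12$. For uniform $P$, we also do not know whether the direct sums used in Theorem~\ref{theo:sharp}(b) minimize the information variance among channels with a given Holevo information.

\end{document}
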